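# Self-Stabilizing Compilers for Deterministic Synchronous Algorithms with Small Messages and Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Emek, Gil, and Harlev used linear programming duality to make three approximation algorithms self-stabilizing with no asymptotic slowdown and $O(\log n)$ extra bits per message. We show that every deterministic algorithm admits such a conversion, and that long executions need not be stored in full.

Consider a deterministic algorithm for synchronous $n$-node networks that takes $T\le \mathrm{poly}(n)$ rounds, sends $B$-bit messages, and uses $S$ bits per node, including its inbox. Suppose that the nodes know these bounds and a polynomial bound on $n$. We obtain two compilers.

- Given unique $O(\log n)$-bit identifiers, a deterministic compiler stabilizes in $O(T)$ rounds with messages of $B+O(\log n)$ bits and $O(S\cdot\min\{T,\log^{15}n\})$ bits of memory.
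- Without identifiers, a randomized compiler stabilizes in $O(T\log n)$ rounds with high probability, with messages of $B+O(\log T+\log\log n)$ bits and $2S+O(\log T+\log\log n)$ bits of memory.

To our knowledge, all earlier general compilers either multiply the memory by $T$ or take time that grows with the diameter. As an application, deterministic CONGEST algorithms based on rounding fractional solutions become self-stabilizing at their fault-free round complexity.

**Keywords and phrases** self-stabilization, compilers, CONGEST, approximation algorithms, rounding

## 1 Introduction

A distributed algorithm is *self-stabilizing* [8] if it reaches and retains a correct output whatever the initial contents of its memory. Most fast graph algorithms lack this property. They proceed through a sequence of phases, and they rely on every node knowing both the current phase and the results of the earlier ones.

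The standard remedy is the rollback compiler of Awerbuch and Varghese [4], which maintains all $T$ rounds of an execution side by side. It stabilizes in $O(T)$ rounds, but it multiplies message size and memory by $T$. Emek, Gil, and Harlev [10] avoided these costs for three primal-dual algorithms, whose dual solutions serve as short, locally checkable certificates. They closed by asking about algorithms that round fractional solutions. Behind that question lies a more general one: does efficient self-stabilization need any structure in the algorithm at all?

For deterministic algorithms in synchronous networks, we show that it does not. The following table gives the bounds, under the assumptions of Section 1.1.

| Compiler | Rounds | Message size | Memory | Needs |
|---|---|---|---|---|
| Rollback [4, 15] | $O(T)$ | $O(TB)$ | $O(TS)$ | |
| Theorem 4.1 | $4T$ | $B+O(\log T)$ | $O(TS)$ | |
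| Theorem 4.2 | $O(T)$ | $B+O(\log n)$ | $O(S\min\{T,\log^{15}n\})$ | identifiers |
| Theorem 4.9 | $O(T\log n)$ w.h.p. | $B+O(\log T+\log\log n)$ | $2S+O(\log T+\log\log n)$ | coins |

Theorem 4.1 has a short proof. It already shows that the deterministic CONGEST complexity of a problem, as a function of parameters known to the nodes, is the same with and without self-stabilization, up to a constant factor.

Our main results are Theorems 4.2 and 4.9, which remove the factor $T$ from the memory. The first keeps the fault-free running time and saves memory once $T$ exceeds a polylogarithmic threshold. The second gives a constant memory factor and a small additive term for every $T$, at the price of a logarithmic slowdown. Section 4.4 answers the question of [10] for deterministic rounding algorithms.

### 1.1 Model

We use the synchronous message passing model of [10]. The network is an $n$-node graph $G=(V,E)$ with maximum degree $\Delta$ and no isolated nodes. We write $N^+(v)$ for the closed neighborhood of $v$, and $\mathrm{Ball}(v,r)$ for the nodes within distance $r$ of $v$. Each node has a read-only *label* containing its input and a port numbering.

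Round $t$ leads from time $t-1$ to time $t$. In it, each node sends on every port a message determined by its label and state. It then computes a new state from its label, its old state, the received messages, and possibly fresh coins. *Memory* means the number of bits in the state, which includes the output register $\texttt{out}(v)$. Local computation is unrestricted. In the CONGEST model, messages have $O(\log n)$ bits.

A *$(T,B,S)$-algorithm* is a deterministic fault-free algorithm `Alg` with the following properties.

- Each initial state is determined by the node's label.
- It runs for $T\ge2$ rounds, and its rules may depend on the round number.
- Messages are encoded in $B\geq 1$ bits.
- The state of $v$ has $S=S(v)\ge B\deg(v)$ bits. Thus `Alg` is charged for one round of incoming messages.

The labels contain $T$, $B$, $S(v)$, and a common bound $\hat n=n^{O(1)}$ with $\hat n\ge\max\{n,T\}$. When identifiers are assumed, they are distinct elements of $[\hat n]=\{1,\dots,\hat n\}$ stored in the labels.

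An algorithm *stabilizes to* `Alg` *within $\tau$ rounds* if, from every initial global state and at all times $t\ge\tau$, every node outputs what it outputs in the fault-free execution of `Alg`. It therefore inherits every feasibility and approximation guarantee of `Alg`.

### 1.2 Related Work

The rollback compiler [4] is the closest earlier result; see [15] for its use with local algorithms. Sending its tables one entry at a time gives small messages, but $O(T^2)$ rounds. The resynchronizer of [4] and its refinement by Korman, Kutten, and Masuzawa [13] save memory, but add at least the diameter to the time bound.

Devismes, Ilcinkas, Johnen, and Mazoit [7] give an asynchronous compiler with $O(T)$ rounds, polynomially many moves, and $O(TS)$ memory. They remark that randomly salted hashes and incremental updates can reduce its communication. The message bounds of Theorems 4.1 and 4.2 are deterministic and hold in every round. Bitton, Emek, Izumi, and Kutten [5] obtain small messages and fault-adaptive recovery for a class of phase-based algorithms for locally checkable labelings.

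Rollback was also developed for changing topologies by Awerbuch and Sipser [3], and with polylogarithmic overheads by Awerbuch, Patt-Shamir, Peleg, and Saks [2]. In that setting, nodes are told about incident changes and can trust their memory. Here, locating the corrupted data is a large part of the problem.

We borrow several tools:

- the network decomposition of Rozhoň and Ghaffari [18];
- the wavefront method of Lamport [14], which our schedule adapts;
- "minimum plus one" counters, which are standard in stabilizing synchronization [1];
- the random shifts of Linial and Saks [16] and of Miller, Peng, and Xu [17].

The observation that a unique output can safely be recomputed forever appears in the work of Itkis and Levin [12].

## 2 Preliminaries

**Executions.** Let $q_i(v)$ be the state of $v$ after $i$ rounds of the fault-free execution of `Alg`. We extend the rules of `Alg` arbitrarily to all bit strings of the appropriate lengths, so that they can be applied to corrupted data. The state of $v$ after $L$ further rounds depends only on the current states and labels in $\mathrm{Ball}(v,L)$.

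**Halving.** Sending each message in two parts turns a $(T,B,S)$-algorithm into a $(2T,\lceil B/2\rceil,2S)$-algorithm. After this step, two simulated messages occupy at most $B+1$ bits. We double $\hat n$ if necessary.

**Network decomposition.** We need the internal steps of the procedure of [18], so we recall it with its analysis. Let $b=\lceil\log_2(\hat n+1)\rceil$ and fix a distance $\rho\ge 1$. The procedure builds classes $V_1,\dots,V_b$ in order.

To build $V_c$, let $U$ be the set of nodes in no earlier class. Each node of $U$ starts *alive*, with its identifier as its *name*. A *cluster* is the set of living nodes with a given name. There are $b$ phases. In phase $i$, a living node is *blue* if bit $i$ of its name is $0$, and *red* otherwise. The phase repeats the following step $2b^2$ times.

> Grow a breadth-first search (BFS) forest of depth $\rho$ in $G$ from the blue nodes. Each red node reached proposes to the cluster of its BFS root. A blue cluster of size $z$ accepts if it has more than $z/(2b)$ proposals, and its proposers then take its name. Otherwise its proposers die.

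The class $V_c$ consists of the nodes that survive all phases.

▶ **Lemma 2.1** ([18]). *The classes partition $V$. Two nodes of the same class at distance at most $\rho$ have the same name.*

**Proof.** After a step, no red node is within distance $\rho$ of a node that was blue before the step. Hence a cluster that does not accept in some step receives no further proposals in that phase. No cluster accepts $2b^2$ times, since $(1+1/(2b))^{2b^2}\ge2^b>n$. So nobody accepts in the last step, and the phase ends with red and blue nodes more than $\rho$ apart.

By induction, after phase $i$, living nodes within distance $\rho$ agree on the first $i$ bits of their names. Indeed, adopting a name from within distance $\rho$ during phase $i$ leaves the first $i-1$ bits unchanged.

In each phase, a blue cluster kills at most a $1/(2b)$ fraction of its final size. Thus at most $|U|/2$ nodes die over the $b$ phases. After $b$ classes, at most $n/2^b<1$ nodes remain. ◀

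## 3 Our Technique

With a common clock, the nodes could rerun `Alg` every $T$ rounds. Establishing such a clock takes time proportional to the diameter, which may be far larger than $T$. Restarting locally has its own difficulty: each restart can destroy a neighbor's computation, and this can continue forever.

Our deterministic compilers divide the bandwidth into two *lanes*. A slow lane revisits the entire stored computation every $O(T)$ rounds and exposes hidden corruption. A fast lane works on the earliest part that is known to need repair. When the whole transcript is stored, this is all that is required.

To save memory, we cut the execution into polylogarithmically many *slabs* of consecutive rounds and store one checkpoint per slab. Recomputing a slab at a node requires a synchronized ball around that node, so we take clocks from the clusters of a network decomposition. A node may be near $\Theta(\log n)$ clusters, and serving them all would cost a logarithmic factor. We avoid this by moving the cluster boundaries from one slab to the next. The work can then be arranged in stages, only twice as many as the slabs, so that each node serves at most one cluster per stage.

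A counter at each node selects the stage of the fast lane. The main step of the analysis shows that after $O(T)$ rounds, checkpoint updates never set a counter back.

The randomized compiler stores no checkpoints. Nodes keep launching countdowns of random length, and each node follows the largest countdown that has reached it. If a node follows one countdown for $3T$ rounds, its surroundings are synchronized for long enough to run `Alg`. We show that with high probability every node has such an interval within $O(T\log n)$ rounds.

## 4 Results

### 4.1 Fault-Free Speed with Small Messages

▶ **Theorem 4.1.** *For every $(T,B,S)$-algorithm* `Alg`*, there is a deterministic algorithm that stabilizes to* `Alg` *within $4T$ rounds, using messages of $B+O(\log T)$ bits and $O(TS)$ bits of memory. The compiler needs no identifiers.*

**Overview of the algorithm.** For every port $p$ and every $i\in[T]$, a node stores the last round-$i$ message that it received, $\texttt{in}[p,i]$, and the last one that it sent, $\texttt{sent}[p,i]$. By replaying `Alg` on its table $\texttt{in}$, it computes the message $\texttt{want}[p,i]$ that it ought to send. This message depends only on entries of index less than $i$. The node also keeps a cyclic pointer $\texttt{ptr}\in[T]$.

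**Algorithm 1** One round of the transcript compiler at node $v$.

```
1: compute want[·,·] by replaying Alg on in[·,·]
2: for each port p do
3:     I = {ptr}
4:     add to I the least i with want[p,i] ≠ sent[p,i], if there is one
5:     for each i ∈ I do send ⟨i, want[p,i]⟩ on p; sent[p,i] = want[p,i]
6: ptr = (ptr mod T) + 1
7: for each ⟨i, μ⟩ received on a port p do in[p,i] = μ
8: set out(v) by replaying Alg on in[·,·]
```

**Proof of Theorem 4.1.** Every index is transmitted on every port during the first $T$ rounds. Hence, from time $T$ on, each $\texttt{sent}$ entry equals the corresponding $\texttt{in}$ entry across the edge.

Call an entry *correct* if it agrees with the fault-free execution. We show by induction on $i$ that all stored entries of index $i$ are correct from time $T+i$ on. Let $t\ge T+i-1$. At time $t$, all stored entries of smaller index are correct, so $\texttt{want}[p,i']$ is correct for all $i'\le i$. If $\texttt{sent}[p,i]$ is incorrect, then line 4 selects $i$ in round $t+1$ and the entry is corrected. If it is correct, it remains so.

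All outputs are therefore correct from time $2T$ on. Messages have $2B+O(\log T)$ bits, and the tables occupy $2TB\deg(v)\le 2TS$ bits. Applying the halving step first gives the stated bounds. ◀

### 4.2 Fault-Free Speed with Polylogarithmic Memory Overhead

▶ **Theorem 4.2.** *Suppose that the nodes have unique identifiers. For every $(T,B,S)$-algorithm* `Alg`*, there is a deterministic algorithm that stabilizes to* `Alg` *within $O(T)$ rounds, using messages of $B+O(\log n)$ bits and $O(S\min\{T,\log^{15}n\})$ bits of memory.*

We first construct the cluster clocks. The memory bound in the next lemma does not grow with the radius $r$, which is essential for the theorem.

▶ **Lemma 4.3.** *Suppose that the nodes have unique identifiers and know positive integers $r,P\le \hat n^{O(1)}$. Let $V_1,\dots,V_b$ be the partition of Lemma 2.1 for $\rho=2r+1$. There is a deterministic algorithm with $O(b)$-bit messages and $O(b^8\deg(v))$ bits of memory that maintains values $d_c(v)$ and $\texttt{clk}_c(v)\in\mathbb Z_P$ for $c\in[b]$. From any initial state, the following hold from a time $t_0=O(rb^{14})$ on, where $t_0\geq1$.*

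1. *$d_c(v)=\min\{\mathrm{dist}(v,V_c),r+1\}$.*
2. *If $d_c(v)\le r$, then $\texttt{clk}_c(v)$ advances by one in each round.*
3. *Adjacent nodes $u,v$ with $d_c(u),d_c(v)\le r$ have $\texttt{clk}_c(u)=\texttt{clk}_c(v)$.*

**Proof.** We express the decomposition as a fixed sequence of operations, each of which stabilizes by itself.

*Trees for counting.* For each class we build a forest whose vertices are *copies* of nodes. Initially each $v\in U$ hosts a root, which carries the identifier of $v$ and is the *current* copy of $v$. In each step, every node reached by the BFS hosts one new copy.

The new copy of a blue node is attached to that node's current copy. The new copy of any other reached node is attached to the new copy of its BFS parent, with ties broken by port number. When a proposer is accepted, its new copy becomes current.

By induction, the current copy of a living node lies in the tree whose root carries its name. The new copy of a proposer lies in the tree of the cluster to which it proposes. Each root can therefore obtain its cluster's size and number of proposals by two subtree sums, and can broadcast its name and decision. For each class, a node hosts $O(b^3)$ copies and the trees have depth $O(rb^3)$.

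Each of the $2b^4$ steps thus consists of $O(1)$ operations of three kinds:

- evaluating a function of earlier registers in $N^+(v)$;
- computing the distance to a marked set, truncated at $\rho+1$;
- computing subtree sums, or a broadcast, in a forest described by earlier registers.

Give every operation its own registers. This takes $w=O(b^7)$ registers of $O(b)$ bits per node.

*Stabilization.* In each round, a node sends its next register in cyclic order, together with the register's index and the sending port. The port number lets a parent recognize its children. Each node caches the last value received for every register of every neighbor. It re-evaluates all its own registers in every round, truncating values that are out of range. Call $w+1$ consecutive rounds a *sweep*. Every cached value is refreshed and then used within a sweep.

Suppose that the inputs of an operation have reached their final values. An operation of the first kind is final after one sweep.

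For the second kind, we set $d(v)=0$ on the marked set, and $d(v)=\min\{\rho+1,1+\min_u d(u)\}$ elsewhere, where $u$ ranges over the neighbors of $v$. By induction, $\min\{d(v),i\}$ is permanently correct after $i$ sweeps.

For the third kind, each copy reads its children or its parent. Induction on height or depth gives $O(rb^3)$ sweeps. All operations are therefore final after $O(rb^7)$ sweeps, or $O(rb^{14})$ rounds.

*Clocks.* For each $c$, perform one more BFS, to depth $r$ from $V_c$. This computes $d_c$. Attach new copies as before, with $V_c$ in the role of the blue set.

Give every copy a counter modulo $P$. A root increments its counter in each round. Any other copy does the same, unless its parent's counter has just been received or is hosted at the same node. In that case it takes the parent's value from the start of the round, plus one. By induction on depth, all counters in a tree agree forever after $O(rb^3)$ further sweeps.

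Let $\texttt{clk}_c(v)$ be the counter of the copy of $v$ from this last BFS. If $u,v$ are adjacent and $d_c(u),d_c(v)\le r$, then their BFS roots are within distance $2r+1$. By Lemma 2.1 those roots have the same name, so the two copies lie in the same tree. ◀

**Overview of the algorithm.** Set $k=b^{15}$. If $T\le k$, we use Theorem 4.1. Otherwise set

$$L=\lceil T/k\rceil,\quad K=2k,\quad P=KL,\quad r=(2b+1)L,\quad D=7L,\quad M=(K+2)D .$$

We run the algorithm of Lemma 4.3 with these values of $r$ and $P$. Note that $t_0$, $P$, and $M$ are all $O(T)$. Before time $t_0$, any instruction below that is undefined may be resolved arbitrarily.

*Checkpoints.* Pad `Alg` with idle rounds to length $kL\le2T$. *Slab* $j\in[k]$ consists of rounds $(j-1)L+1,\dots,jL$. Node $v$ stores a checkpoint $\texttt{cp}_j(v)$ for each slab, intended to equal $q_{jL}(v)$. It computes $\texttt{cp}_0(v)=q_0(v)$ from its label.

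Let $F_j(v,t)$ be the state that $v$ would reach if slab $j$ were executed from the values that the checkpoints $\texttt{cp}_{j-1}$ have at time $t$. It depends only on $\mathrm{Ball}(v,L)$.

*Tasks and stages.* Write $j=gb+a$ with $g\ge0$ and $a\in[b]$. A *task* is a pair $(j,c)\in[k]\times[b]$, and its *stage* is $2gb+a+c-1\in[K]$. Node $v$ *joins* this task if

$$d_c(v)\le(2a+1)L\qquad\text{and}\qquad d_{c'}(v)>(2a-1)L\ \text{ for all }c'>c .$$

The *owner* of $v$ in slab $j$ is

$$\mathrm{own}_j(v)=\max\{c: d_c(v)\le2aL\}.$$

It exists because $v$ belongs to some class. Let $\sigma_j(v)$ be the stage of the task $(j,\mathrm{own}_j(v))$. Claim 4.4 shows that a node joins at most one task of each stage.

*The counter.* Node $v$ keeps a counter $\theta(v)\in\{0,\dots,M\}$, whose value at time $t$ is $\theta_t(v)$. At time $t$, we say that $v$ *serves* stage $\lfloor\theta_t(v)/D\rfloor$. We say that $v$ is *called for $j$* if $\theta_t(v)\le\sigma_j(v)D+L$.

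*The slow lane.* Node $v$ has a workspace and an inbox for each stage. Suppose that it joins $(j,c)$. Whenever $\texttt{clk}_c(v)=0$, it starts a *slow run* by loading $\texttt{cp}_{j-1}(v)$ into the corresponding workspace. The run lasts for $L$ periods of $K$ rounds, and each period simulates one round of slab $j$.

A cyclic pointer selects one of the $K$ stages in each round. Node $v$ sends the current messages of that stage's workspace, tagged with the task. Each task therefore transmits once per period, wherever the pointer started. Incoming messages are stored in the inbox of the matching task. At the end of a period, $v$ applies one transition of `Alg` using that inbox.

*The fast lane.* This lane has a single workspace. Suppose that $v$ serves the stage of a task $(j,c)$ that it joins, and that $\texttt{clk}_c(v)\equiv0\pmod L$. Then $v$ starts a *fast run*: it loads $\texttt{cp}_{j-1}(v)$ and executes slab $j$ in the next $L$ rounds, tagging its messages with $(j,c)$.

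It abandons the run if it does not serve that stage at the start of one of these rounds. It also abandons the run if, in one of these rounds, some neighbor sends no fast message with that tag.

*Writing.* In both lanes, the position within a run is read from the clock. A *$j$-run of $v$* is a run of the task $(j,\mathrm{own}_j(v))$ at $v$. Only these runs write to $\texttt{cp}_j(v)$.

A completed fast $j$-run always writes its result. A slow $j$-run over the interval $[t-P,t]$ writes its result unless $v$ was called for $j$ at some time in $[t-P,t-1]$. One flag per slab records this condition.

**Algorithm 2** One round of the checkpoint compiler at node $v$.

```
1: send θ(v) and the messages of the clock algorithm and of both lanes
2: update the distances and clocks; advance both lanes
3: for each j-run of v that is completed now, slow runs first, do
4:     if it is fast or its flag is not set then cp_j(v) = its result
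5: θ(v) = min{M, 1 + min{θ(u) : u ∈ N⁺(v)}}        ▷ values from line 1
6: for each j such that cp_j(v) differs from its value before this round do
7:     θ(v) = min{θ(v), (σ_j(v) + 1)·D}
8: start the runs that are due, clearing the flag of each new slow j-run
9: set the flag of each j for which v is called; read out(v) from cp_k(v)
```

**Analysis.** We begin with the properties of the schedule. They refer to times at or after $t_0$.

▷ **Claim 4.4.** Every node joins at most one task of each stage. Moreover, if $u\in\mathrm{Ball}(v,L)$ and $c=\mathrm{own}_j(v)$, then:

1. $u$ joins $(j,c)$, and $\texttt{clk}_c(u)=\texttt{clk}_c(v)$;
2. if $j\ge2$, then $\sigma_{j-1}(u)<\sigma_j(v)$.

Proof. The stages for a given $g$ lie in $[2gb+1,\,2gb+2b-1]$. Two distinct tasks of the same stage therefore have the same $g$, and parameters $(a,c)$ and $(a',c')$ with, say, $a<a'$ and $c>c'$. A node $v$ joining both would satisfy

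$$d_c(v)\le(2a+1)L\le(2a'-1)L<d_c(v),$$

which is impossible.

Each truncated distance changes by at most one along an edge. Hence $d_c(u)\le(2a+1)L$, and $d_{c'}(u)>(2a-1)L$ for all $c'>c$. So $u$ joins $(j,c)$. All nodes of the connected set $\mathrm{Ball}(v,L)$ have $d_c\le r$, so their clocks agree. This proves (1).

For (2), if $a=1$, then slab $j-1$ has a smaller value of $g$. Otherwise let $c'=\mathrm{own}_{j-1}(u)$. Then $d_{c'}(v)\le2(a-1)L+L\le 2aL$, so $c'\le c$ and $(a-1)+c'<a+c$. ◁

▷ **Claim 4.5.** Let $t\ge t_0$.

1. Every completed $j$-run of $v$ that starts at time $t$ has result $F_j(v,t)$.
2. If all nodes of $\mathrm{Ball}(v,L)$ serve $\sigma_j(v)$ throughout $[t,t+2L]$, then a fast $j$-run of $v$ starts and is completed within this interval.

Proof. For a slow run, Claim 4.4 shows that the whole ball starts the same task at time $t$. By induction on $i$, after $i$ periods every node within distance $L-i$ of $v$ has correctly simulated $i$ rounds.

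In the fast lane, adjacent nodes that use the tag $(j,c)$ both have $d_c\le r$. Their clocks agree, so their runs started together. By induction on $i$, every such run that started at time $t$ and survives $i$ rounds has correctly simulated them. This proves (1).

For (2), choose a time in $[t,t+L)$ at which the common clock of the ball is divisible by $L$. The whole ball starts a fast run then. By induction on $i$, the runs within distance $L-i$ of $v$ survive $i$ rounds. ◁

The next observation follows from line 5, since line 7 can only lower a counter.

▶ **Observation 4.6.** *If $\mathrm{dist}(u,v)\le t'-t$, then $\theta_{t'}(v)\le\theta_t(u)+t'-t$.*

We now show that a changed checkpoint calls the nodes that depend on it, and that a counter cannot pass a stage while a call for it remains unanswered.

▷ **Claim 4.7.** Let $\sigma=\sigma_j(v)$.

1. If $u\in\mathrm{Ball}(v,L)$ and $\texttt{cp}_{j-1}(u)$ changes in a round $s>t_0$, then $v$ is called for $j$ at time $s+L$.
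2. Suppose that $v$ is called for $j$ at a time $s\ge t_0$, and that $\theta_t(v)\ge(\sigma+1)D$ for some $t>s$. Then a fast $j$-run of $v$ starts and is completed within $[s,t]$.

Proof. In (1) we have $j\ge2$. Line 7 and Claim 4.4 give $\theta_s(u)\le(\sigma_{j-1}(u)+1)D\le\sigma D$. Observation 4.6 then gives $\theta_{s+L}(v)\le\sigma D+L$.

For (2), let $t^*$ be the first time after $s$ at which $\theta(v)\ge\sigma D+5L$. A counter rises by at most one per round. Therefore $\theta_{t^*}(v)=\sigma D+5L$ and $s+4L\le t^*\le t$.

Let $u\in\mathrm{Ball}(v,L)$ and $t'\in[t^*-3L,\,t^*-L]$. Two applications of Observation 4.6 give

$$\sigma D+2L\;\le\;\theta_{t^*}(v)-(t^*-t')\;\le\;\theta_{t'}(u)\;\le\;\theta_{t'-L}(v)+L\;\le\;\sigma D+6L .$$

The last inequality uses $s\le t'-L< t^*$. Since $D=7L$, the whole ball serves $\sigma$ throughout $[t^*-3L,\,t^*-L]$. Claim 4.5(2) applies. ◁

The following claim rules out an endless sequence of restarts.

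▷ **Claim 4.8.** Line 7 lowers no counter in any round $t\ge t_0+3P$.

Proof. Suppose that it lowers $\theta(v)$ in round $t$ because $\texttt{cp}_j(v)$ has changed. Put $\sigma=\sigma_j(v)$. The value from line 5 exceeds $(\sigma+1)D$, so

$$\theta_{t-1}(v)\ge(\sigma+1)D .$$

Thus $v$ does not serve $\sigma$ at time $t-1$, and the change was made by the slow run over $[t-P,t]$. In particular, $v$ was not called for $j$ during $[t-P,t-1]$.

Let $s$ be the last time in $[t_0+L,\,t-1]$ at which $v$ is called for $j$. If there is none, let $s=t_0+L$. In both cases $s<t-P$.

By Claim 4.7(1), no checkpoint $\texttt{cp}_{j-1}(u)$ with $u\in\mathrm{Ball}(v,L)$ changes in rounds $s+1,\dots,t-1-L$. Hence $F_j(v,\cdot)$ has a constant value $z$ on $[s,\,t-1-L]$. By Claim 4.5(1), every $j$-run of $v$ that starts at or after $s$ and is completed by time $t-1$ has result $z$. So does the slow run over $[t-P,t]$, because $P\ge L+1$.

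We now show that some run writes to $\texttt{cp}_j(v)$ before round $t$, and that the last such run started at or after $s$.

- Suppose that $v$ is called for $j$ at time $s$. By Claim 4.7(2), a fast $j$-run starts and writes within $[s,t-1]$. Later fast runs start later. A slow run that starts before $s$ and ends after $s$ has its flag set, so it does not write.
- Suppose that there is no call in $[t_0+L,\,t-1]$. Then the slow run over $[t-2P,\,t-P]$ writes. Every run that writes in round $t-P$ or later starts at or after $t-2P\ge s$.

In both cases $\texttt{cp}_j(v)=z$ at time $t-1$. The write in round $t$ therefore changes nothing, a contradiction. ◁

**Proof of Theorem 4.2.** By Claim 4.8, from round $t_0+3P$ on, the smallest counter in the network rises by one per round until it reaches $M$. So all counters equal $M$ at all times from

$$\tau=t_0+3P+M=O(T)$$

on. No checkpoint changes after time $\tau$, since a change would set a counter to at most $(K+1)D<M$.

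No node is called after time $\tau$ either. Hence every slow $j$-run that starts after $\tau$ writes its result, and that write changes nothing. By Claim 4.5(1), the checkpoints at time $\tau$ therefore satisfy $\texttt{cp}_j(v)=F_j(v,\tau)$ for all $j$ and $v$. Since $\texttt{cp}_0=q_0$, induction on $j$ gives $\texttt{cp}_j=q_{jL}$. All outputs are thus correct from time $\tau$ on.

A node stores $O(k)$ checkpoints, workspaces, inboxes, and flags, each of $O(S)$ bits. The clocks, counter, and pointer take $O(b^8\deg(v))=O(b^8S)$ bits. The total is $O(S\log^{15}n)$.

Each message contains one simulated message per lane and $O(b)$ further bits. Applying the halving step first gives messages of $B+O(\log n)$ bits. ◀

### 4.3 A Constant Memory Factor in Anonymous Networks

▶ **Theorem 4.9.** *Fix a constant $\kappa\geq1$. For every $(T,B,S)$-algorithm* `Alg`*, there is a randomized algorithm with messages of $B+O(\log T+\log\log n)$ bits and $2S+O(\log T+\log\log n)$ bits of memory that has the following properties from every initial global state.*

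1. *After round $T$, every value written to an output register is the fault-free output of that node.*
2. *With probability at least $1-n^{-\kappa}$, all outputs are correct within $O(T\log n)$ rounds, and hence remain correct forever.*

*The compiler needs no identifiers.*

**Overview of the algorithm.** Let $J=\lceil C\ln\hat n\rceil$ for a sufficiently large constant $C=C(\kappa)$, and set

$$p=1-\frac1{100T},\qquad X=100\,TJ .$$

In every round $t$, node $v$ draws an independent integer $\gamma_t(v)\ge0$ with $\Pr[\gamma_t(v)\ge i]=p^i$. It maintains a countdown $x(v)\in\{0,\dots,X\}$ by the rule

$$x_t(v)=\max\Big\{\min\{\gamma_t(v),X\},\ \max_{u\in N^+(v)}x_{t-1}(u)-1\Big\}. \tag{1}$$

Its *phase* is $\varphi(v)=(-x(v))\bmod(T+1)$. Besides the countdown and the output register, $v$ has one workspace $\texttt{ws}(v)$, which holds either a state of `Alg` or $\bot$.

**Algorithm 3** One round of the countdown compiler at node $v$.

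```
1: send x(v) to all neighbors
2: if ws(v) ≠ ⊥ and φ(v) < T then also send the round-(φ(v)+1) messages of ws(v)
3: old = x(v); update x(v) by rule (1)             ▷ this also updates φ(v)
4: if φ(v) == 0 then ws(v) = q_0(v)
5: else if x(v) == old − 1 and ws(v) ≠ ⊥ and
           every neighbor sent the value old and a message of Alg then
6:     apply round φ(v) of Alg to ws(v)
7: else ws(v) = ⊥
8: if φ(v) == T and ws(v) ≠ ⊥ then copy the output in ws(v) to out(v)
```

**Analysis.** The first claim holds for every outcome of the coins.

▷ **Claim 4.10.** If $t>\varphi_t(v)$ and $\texttt{ws}_t(v)\ne\bot$, then $\texttt{ws}_t(v)=q_{\varphi_t(v)}(v)$.

Proof. We use induction on $i=\varphi_t(v)$. For $i=0$, line 4 was just executed. For $i>0$, line 6 was just executed. So at time $t-1>i-1$, all nodes of $N^+(v)$ had phase $i-1$ and a nonempty workspace. These workspaces were correct by the induction hypothesis. ◁

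Define $y_t(v)=x_t(v)+t$. Rule (1) implies that

$$y_{t'}(v)\ge y_t(u)\qquad\text{whenever }\mathrm{dist}(u,v)\le t'-t. \tag{2}$$

▷ **Claim 4.11.** If $y_t(v)=y_{t+3T}(v)$, then $v$ writes its correct output at some time in $[t+2T,\,t+3T]$.

Proof. Let $y$ be the common value, and choose $s\in[t+T,\,t+2T]$ with $s\equiv y\pmod{T+1}$. For $0\le i\le T$ and $u\in\mathrm{Ball}(v,T-i)$, inequality (2) gives

$$y=y_t(v)\le y_{s+i}(u)\le y_{t+3T}(v)=y .$$

Thus $u$ has countdown $y-s-i$ and phase $i$ at time $s+i$. By induction on $i$, its workspace is nonempty at that time. Hence $v$ writes an output at time $s+T$, and this output is correct by Claim 4.10. ◁

It remains to find such an interval for every node. Let $\tau_i=X+3Ti$ for $0\le i\le J$, and fix a node $v$. Define

$$A_i=\{(u,s): s\ge1,\ s+\mathrm{dist}(u,v)\le\tau_i\},\qquad A_{-1}=\emptyset,$$

$$Z_i=\max\{\gamma_s(u)+s:(u,s)\in A_i\setminus A_{i-1}\}.$$

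The set $A_i$ indexes the draws that can reach $v$ by time $\tau_i$. The variables $Z_0,\dots,Z_J$ depend on disjoint sets of draws, so they are independent.

▷ **Claim 4.12.** $\Pr[Z_0<Z_1<\dots<Z_J]\le3\cdot2^{-J}$.

Proof. Set

$$w_i=\sum_{(u,s)\in A_i\setminus A_{i-1}}p^{-s},\qquad W_i=w_0+\dots+w_i .$$

Since $(v,\tau_i)\in A_i\setminus A_{i-1}$, we have $Z_i\ge\tau_i$. For an integer $z\ge\tau_i$ and $(u,s)\in A_i$, we have $\Pr[\gamma_s(u)+s\ge z]=p^{z-s}$.

If $Z_i=z$, then one term of the maximum equals $z$ and all others are at most $z$. A union bound over that term, together with $1-\alpha\le e^{-\alpha}$, gives

$$\Pr[Z_i=z]\le(1-p)\,w_i\,p^z\exp\big(1-w_ip^{z+1}\big).$$

The $1$ in the exponent compensates for the omitted term.

Let $E_0,\dots,E_J$ be independent exponential variables with rates $w_0,\dots,w_J$. Their densities are decreasing, so

$$\Pr\big[p^{z+2}<E_i\le p^{z+1}\big]\ge(1-p)\,w_i\,p^{z+1}\exp\big(-w_ip^{z+1}\big)\ge\tfrac13\Pr[Z_i=z],$$

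where we used $e/p\le3$. Summing over all increasing sequences of values gives

$$\Pr[Z_0<\dots<Z_J]\le3^{J+1}\Pr[E_0>\dots>E_J]=3^{J+1}\prod_{i=1}^J\frac{w_i}{W_i}.$$

For the equality, $E_J$ is the minimum with probability $w_J/W_J$, and memorylessness lets us repeat the argument on the remaining variables.

Now $w_i/W_i=1-W_{i-1}/W_i\le\ln(W_i/W_{i-1})$. By the inequality of arithmetic and geometric means, the product is at most $\big(\ln(W_J/W_0)/J\big)^J$.

We have $W_0\ge p^{-\tau_0}$ and $W_J\le np^{-\tau_J}/(1-p)$. Since $\ln(1/p)\le1/(50T)$,

$$\ln(W_J/W_0)\le\ln(100\,\hat n^2)+0.06\,J\le J/6$$

for large enough $C$. The probability is therefore at most $3^{J+1}6^{-J}=3\cdot 2^{-J}$. ◁

**Proof of Theorem 4.9.** Property 1 follows from Claim 4.10.

For property 2, note that $\tau_J=103\,TJ=O(T\log n)$. The probability that some draw up to round $\tau_J$ exceeds $X$ is at most $n\tau_Jp^X\le103\,\hat n^2Je^{-J}$.

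Suppose that no such draw exceeds $X$. Unrolling rule (1) shows that $y_{\tau_i}(v)$ is the maximum of $Z_0,\dots,Z_i$ and of some initial countdowns. Those countdowns are at most $X\le Z_0$, so

$$y_{\tau_i}(v)=\max\{Z_0,\dots,Z_i\}.$$

Unless $Z_0<\dots<Z_J$, there is an $i$ with $y_{\tau_i}(v)=y_{\tau_{i+1}}(v)$. By Claim 4.11, node $v$ then writes its correct output after round $T$ and by time $\tau_J$. By Claim 4.12 and a union bound over the nodes, the total failure probability is at most

$$3\hat n\,2^{-J}+103\,\hat n^2Je^{-J}\le n^{-\kappa}$$

for large enough $C$.

The workspace and the output register take at most $2S+1$ bits. The countdown adds $O(\log X)=O(\log T+\log\log n)$ bits to the state and to each message. ◀

### 4.4 Rounding-Based Approximation Algorithms

The compilers treat `Alg` as a black box. In particular, `Alg` may solve a linear program and then round its solution over many phases.

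▶ **Corollary 4.13.** *Suppose that the nodes have unique $O(\log n)$-bit identifiers and know $\Delta$ and a polynomial bound on $n$. There are deterministic self-stabilizing CONGEST algorithms for the following tasks.*

1. *An $O(\log\Delta)$-approximation of minimum dominating set, in $\tilde O(\log^3\Delta+\log^*n)$ rounds.*
2. *For constant $\varepsilon>0$, a $(1+\varepsilon)(1+\ln(\Delta+1))$-approximation of minimum dominating set, in $(\Delta+\log^*n)\,\mathrm{polylog}\,\Delta$ rounds.*
3. *For constant $\varepsilon>0$ and positive integer weights with a known bound $W\le\mathrm{poly}(n)$, an independent set of weight at least $(1-\varepsilon)/\Delta$ times the optimum, in $O(\log^2(\Delta W)+\log^*n)$ rounds.*
4. *A maximal independent set, in $O(\log^2\Delta\cdot\log\log\Delta\cdot\log n)$ rounds.*

**Proof.** Deterministic fault-free CONGEST algorithms with these guarantees and running times are given by [11, Theorem 1.2] applied to closed neighborhoods, [6, Theorem 1.2], [11, Theorem 1.3], and [11, Theorem 1.1], respectively. Apply Theorem 4.2 to each. ◀

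For comparison, the self-stabilizing independent set algorithm of [10] achieves ratio $\Delta$ in $O(\Delta+\log^*n)$ rounds. When $W\le\mathrm{poly}(\Delta)$, item 3 improves the dependence on $\Delta$ exponentially and loses a factor of $1-\varepsilon$. Any faster deterministic CONGEST algorithm for these problems transfers in the same way.

## 5 Discussion

Our compilers keep working after the outputs have stabilized. This is necessary for their memory bounds, by a cut-and-paste argument of the kind used for silent algorithms [9].

Take a path $v_1,\dots,v_{2T}$ in which $v_1,\dots,v_{T-1}$ have arbitrary $B$-bit inputs and all other labels are fixed. Shifting every input $T$ positions to the right is a $(T,B,O(B))$-algorithm. Suppose that a deterministic self-stabilizing version always reaches a global state that no longer changes, and choose one such state for each input.

If two inputs gave the same states at $v_T$ and $v_{T+1}$, we could join the left half of one global state to the right half of the other. The result would never change and would have a wrong output. Hence one of these two nodes needs at least $(T-1)B/2$ bits. Static certificates alone therefore cannot give a general compiler with small memory overhead.

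Several questions remain open. We do not know whether time, message size, and memory can all be preserved up to constant factors at once, and we have no lower bound showing that the slowdown in Theorem 4.9 is needed. We have not optimized the exponent in Theorem 4.2. Our proofs also require synchrony and a known bound on $T$. Finally, the algorithm being compiled must be deterministic, because stored coins may be chosen by the adversary. Randomized rounding is therefore covered only where it can be derandomized.
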